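# One Cut per Flood: The Time Complexity of Convex Optimization in Time-Varying Networks of Arbitrary Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a convex program in $d$ variables whose constraints are spread over the processors of a time-varying network. Constraint-exchange algorithms treat such programs with messages whose length does not depend on the number of processors. We determine, up to logarithmic factors, how fast a deterministic algorithm with such messages can be. If information needs $\Delta$ rounds to flood the network and messages have length polynomial in $d$ and $\log(1/\varepsilon)$, the optimal worst-case time to reach accuracy $\varepsilon$ is $\Delta\cdot\min\{\varepsilon^{-2},\,d\log(1/\varepsilon)\}$. A cutting-plane algorithm for identical processors attains this time. The main result is the converse. It allows arbitrary message contents, unique identifiers, unlimited local computation and advance knowledge of the network, and it holds when each processor has a single linear constraint. In high dimension the two bounds agree up to a constant factor. In sufficiently high dimension the lower bound also holds for randomized algorithms.

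## I. Introduction

A peer-to-peer optimization algorithm is scalable if the data a processor handles does not grow with the network. Bürger, Notarstefano and Allgöwer [1] built a framework for convex and robust optimization on this requirement. Each processor knows one convex constraint, the communication graph changes over time, and processors exchange a bounded number of cutting planes. Their algorithm extends the constraints consensus method of Notarstefano and Bullo [2].

The analysis in [1] is asymptotic. Its simulations suggest a completion time governed by the time needed to cross the network, rather than by the number $n$ of processors. This leads to the question studied here: *what is the best completion time that can be guaranteed independently of $n$?*

One flood of the network can deliver a violated constraint to all processors. The classical oracle complexity $\min\{\varepsilon^{-2},d\log(1/\varepsilon)\}$ of [3] is therefore a natural upper bound on the number of floods. There is good reason to expect much better. A flood involves every constraint, it can carry polynomially many cuts, and every processor on the way can solve an optimization problem. Moreover, up to factors depending on $\log n$, smoothing reduces $\varepsilon^{-2}$ to $\varepsilon^{-1}$ [4], and interior-point methods reduce $d$ to $\sqrt d$ [5]. We show that neither improvement is possible with a deterministic guarantee independent of $n$.

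**Contributions.** Let messages have $b$ bits and put $\ell=\ln(bd\ln(1/\varepsilon))$. We prove that every deterministic algorithm needs
$$\Omega\Big(\Delta\,\frac d\ell\,\ln\Big(1+\frac{\ell}{d\varepsilon^2}\Big)\Big)$$
rounds on some network with flooding time $\Delta$. This is $\Omega(\Delta/\varepsilon^2)$ for $d\ge \ell/\varepsilon^2$, and $\Omega(\Delta d\ln(1/\varepsilon)/\ell)$ for $\varepsilon\le1/d$. A simple cutting-plane algorithm matches the first bound up to a constant and the second up to the factor $\ell$. The lower bound extends to exact exchange of real-valued constraints and to deterministic parallel first-order methods. For large $d$, the bound $\Omega(\Delta/\varepsilon^2)$ extends to randomized algorithms.

**Relation to earlier work.** The standard lower bounds for decentralized optimization [6]–[8] concern averages of cost functions. They assume that iterates are formed by prescribed linear operations, and for Lipschitz costs they give a number of communication rounds proportional to $1/\varepsilon$. Bounds for unrestricted algorithms are known for the total number of bits [9], [10] and for the rounds needed to solve low-dimensional linear programs exactly [11], [12]. In the parallel oracle model, the bounds of [13], [14] for the Euclidean ball reach about $d^{1/3}$ and $d^{1/2}$ stages. We know of no earlier bound on communication rounds, with unrestricted local computation, that is of order $\varepsilon^{-2}$ or nearly linear in $d$ at polynomial accuracy.

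Several earlier ideas enter the proofs. One point is hidden among nearly orthogonal ones in the one-pass bounds of [15], and the wall function of [14] shields undiscovered directions from queries. The recursion is a form of round elimination, and its randomized version follows the pattern of [11], [16]. The new ingredient is a two-stage mask that hides a *violated* constraint for a whole flood without weakening it, and that can be nested about $d/\ell$ times at each scale. The upper bound combines classical methods with max-consensus, in the spirit of [17], and is included to show tightness.

**Outline.** Section II fixes the model and Section III presents two tools. Section IV gives the algorithm and Section V the lower bound. Section VI treats real-valued messages and randomization, and Section VII concludes. The longer proofs are in the Appendix.

## II. Problem Formulation and Network Model

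Let $\mathbb B$ be the Euclidean unit ball in $\mathbb R^d$. Processor $i\in\{1,\dots,n\}$ knows a convex 1-Lipschitz function $f_i$, and all processors know a vector $c\in\mathbb B$. The problem is
$$\text{maximize } c^Tz\quad\text{subject to } z\in\mathbb B,\quad f_i(z)\le0,\ \ i=1,\dots,n. \tag{1}$$
We assume that (1) is feasible and denote its value by $v^*$. A convex constraint set $\mathcal Z_i$ corresponds to $f_i=\operatorname{dist}(\cdot,\mathcal Z_i)$. An uncertain constraint corresponds to its worst case over the uncertainty set.

For $\varepsilon\in(0,1)$, an *$\varepsilon$-solution* is a point $z\in\mathbb B$ with $c^Tz\ge v^*-\varepsilon$ and $f_i(z)\le\varepsilon$ for all $i$.

Each round has its own directed communication graph. A processor sends a message on each outgoing edge, receives its incoming messages, and updates its state and its estimate of the solution.

**Assumption II.1 (Flooding Time).** Within any $\Delta$ consecutive rounds, every processor is joined to every other one by a directed path whose edges occur in increasing rounds. □

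For a static graph, $\Delta$ is the diameter.

An algorithm has *$b$-bit messages* if every message, silence included, takes one of $2^b$ values. Its *completion time* on a graph sequence is the least $T$ such that, for every instance of (1), all estimates after round $T$ are $\varepsilon$-solutions.

In the lower bounds, the processors may run different programs, given by arbitrary Borel maps. They know their own functions completely, have unlimited memory, and know $n$ and the entire graph sequence. We extend the programs arbitrarily to inputs and histories that cannot occur in a valid instance.

## III. Absorption and Masking of Constraints

The first tool says that a short summary of a large collection can usually absorb one more item, provided the other items may be reselected. Write $[M]=\{1,\dots,M\}$. A *random marked subset* is a pair $(J,j)$ in which $j$ is uniform in $[M]$ and $J$ is a uniformly random subset of $[M]\setminus\{j\}$.

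**Lemma III.1 (Absorption).** Let $F$ be a function on the subsets of $[M]$ with at most $2^\beta$ values, and let $(J,j)$ be a random marked subset. With probability at least $1-2\beta/M$, there is a set $J'\ni j$ with $F(J')=F(J)$. □

The second tool is the identity
$$s=\frac{s+m}{2}+\frac{s-m}{2}. \tag{2}$$
If $s$ and $m$ are independent and have the same centered Gaussian law, then the two terms on the right are independent, and each is distributed as $s/\sqrt2$.

The tools work together as follows. We place a constraint $s$ in a row of constraints $(s+m)/2+\xi_j$, where the $\xi_j$ are independent copies of $s/\sqrt2$. By (2), a processor that sees this row but does not know $m$ cannot single out $s$, so its summary absorbs $s$.

We then place the row among rows with midpoints $(w_i+m)/2$, where the $w_i$ are independent copies of $s$. The processor that combines the rows can learn $m$. By then, however, the row of $s$ looks like all the others, and it is absorbed in turn.

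The mask fails once $m$ has been broadcast, so a new mask is needed for each flood. All masking constraints are made feasible by moving the feasible point a short distance in the direction of $m$.

## IV. A Lexicographic Cutting-Plane Algorithm

### The Distributed Algorithm

For $z\in\mathbb B$, processor $i$ defines a symbol $\sigma_i(z)$. If $f_i(z)\le\varepsilon$, the symbol is $\bot$. Otherwise it is a fixed subgradient of $f_i$ at $z$, with each coordinate rounded toward zero to a multiple of $\varepsilon/(8\sqrt d)$. Fix a total order on these finitely many symbols, with $\bot$ smallest.

A word $W=(W_1,\dots,W_N)$ of symbols defines directions $g_j$: we put $g_j=-c$ if $W_j=\bot$ and $g_j=W_j$ otherwise. The word also defines query points $z_j(W)$, by whichever of the following rules has the smaller $N$.

- *Subgradient rule* [18]: $N=\lceil16/\varepsilon^2\rceil$, $z_1=0$, and $z_{j+1}$ is the projection of $z_j-\frac\varepsilon4g_j$ onto $\mathbb B$.
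- *Centroid rule* [3]: $N=\lceil3d\ln(4/\varepsilon)\rceil$, and $z_j$ is the centroid of $\{y\in\mathbb B: g_l^T(y-z_l)\le0\text{ for all }l<j\}$.

In both cases $z_j(W)$ depends only on $W_1,\dots,W_{j-1}$.

> **Lexicographic Cutting-Plane Algorithm.** Each processor stores a word, initially $(\bot,\dots,\bot)$. In every round, processor $i$ does the following.
>
> (S1) It transmits its word, and replaces it by the lexicographic maximum $W$ of its own and the received words.
>
> (S2) It looks for the first $j$ with $\sigma_i(z_j(W))>W_j$. If there is one, it writes this symbol in position $j$ and $\bot$ in all later positions.
>
> (S3) Its estimate is a point of largest objective value among the $z_j(W)$ with $W_j=\bot$, or $0$ if there is none.

The processors are identical and know neither $n$ nor $\Delta$. A word has $O(Nd\log(2d/\varepsilon))$ bits.

### Technical Analysis

Define the word $W^*$ recursively by $W^*_j=\max_i\sigma_i(z_j(W^*))$.

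**Lemma IV.1 (Agreement).** Under Assumption II.1, every processor stores $W^*$ from round $N(\Delta+1)$ on. □

**Theorem IV.2 (Upper Bound).** Under Assumption II.1, the algorithm has completion time at most
$$(\Delta+1)\min\big\{\lceil16/\varepsilon^2\rceil,\ \lceil3d\ln(4/\varepsilon)\rceil\big\}. \qquad\square$$

Both statements are proved in Appendix B.

## V. A Lower Bound for All Deterministic Algorithms

Fix a deterministic algorithm with $b$-bit messages and a flooding time $\Delta\ge16$. Fix integers $k\ge2$, $K\ge1$ and $M$ with
$$M\ge2400K^2b,\qquad d\ge3072\,k\ln(160KM),\qquad \varepsilon<\frac{2^{-K/k}}{160\sqrt k}. \tag{3}$$
We construct an instance in which one constraint stays hidden for $K$ floods.

### The Network

A *cluster of level 0* is a single processor, called a *leaf*, which is its own *head*. A *cluster $C$ of level $t\ge1$* consists of $M^2$ clusters $C_{ij}$ of level $t-1$, together with $M$ new *row collectors* and one new head.

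The network consists of one cluster of level $K$ and a *hub*. It has at most $2M^{2K}$ processors, and any number of further processors may be added.

Time is divided into epochs of $\lfloor\Delta/2\rfloor$ rounds. Epoch $t\le K$ uses four undirected graphs.

- $G_1$ joins the head of each cluster of level $t-1$ to the other members of that cluster.
- $G_2$ joins, in each cluster $C$ of level $t$, the heads of $C_{i1},\dots,C_{iM}$ to the $i$th row collector.
- $G_3$ joins the row collectors of each cluster of level $t$ to its head.
- $G_4$ joins the hub to the heads of level $t$ and to all other processors outside the clusters of level $t$.

The first eight rounds of the epoch use $G_1,G_2,G_3,G_4,G_4,G_3,G_2,G_1$, and the remaining rounds have no edges. All later epochs repeat epoch $K$.

In each epoch, every processor reaches the hub in the first four rounds, and the hub reaches every processor in the next four. Any $\Delta$ consecutive rounds contain a whole epoch, so Assumption II.1 holds.

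### The Random Constraints

Put
$$\rho_t=\tfrac12(1-1/k)^{t/2},\qquad \lambda_t=\frac{\rho_{t-1}}{\sqrt k},\qquad\tau_t=\frac{2\rho_{t-1}}{\sqrt d},\qquad\gamma=\frac{\lambda_{K+1}}{16}.$$
Then $\lambda_t^2=\rho_{t-1}^2-\rho_t^2$. Since $(1-1/k)^k\ge1/4$, condition (3) gives $\gamma/5>\varepsilon$.

A leaf *holds* an affine function $\varphi$ if its constraint function is $f_i=(\gamma-\varphi)/5$. A processor that holds nothing has $f_i\equiv-1$. Only leaves will hold functions.

Let $\mu_1,\dots,\mu_{K+1}$ be independent $\mathcal N(0,\mathrm{Id}/d)$ vectors, and set
$$p_t=\sum_{u=1}^t\lambda_u\mu_u,\qquad z^\circ=p_{K+1}.$$
The point $z^\circ$ will be feasible. Given $p_{t-1}$, let $\nu_t$ be the centered Gaussian law of the affine function
$$z\mapsto a^T(z-p_{t-1})+\alpha,\qquad a\sim\mathcal N(0,\mathrm{Id}/d),\quad\alpha\sim\mathcal N(0,\tau_t^2).$$
The *data of level* $t\in[K]$ are:

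- a function $m_t$ of law $\nu_t$ whose gradient is $\mu_t$;
- functions $w_{t,i}$ and $\xi_{t,j}$ for $i,j\in[M]$, where $w_{t,i}$ and $\sqrt2\,\xi_{t,j}$ have law $\nu_t$;
- two random marked subsets $(I_t,i_t)$ and $(J_t,j_t)$.

All the underlying vectors $a$, scalars $\alpha$ and marked subsets are independent. We write $\mathcal D_t$ for the data of levels $1,\dots,t$. All clusters of a level share the same data, and this is what keeps the dimension small.

The function to be hidden is
$$h(z)=\mu_{K+1}^T(z-p_K)+\rho_K\zeta/\sqrt d,$$
where $\zeta$ is a further independent standard normal variable.

### Assigning Constraints to Processors

A *filling* of a cluster specifies what its leaves hold. For every cluster $C$ and every $s$ that is an affine function or the symbol $\varnothing$, we define a filling $\operatorname{Fill}(C,s)$. At level 0, the leaf holds $s$, or nothing if $s=\varnothing$.

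The *record* $R_t$ is the list of messages on the links of the hub during epochs $1,\dots,t$ when every cluster $C$ of level $t$ has the filling $\operatorname{Fill}(C,\varnothing)$.

Suppose that level $t-1$ has been treated, and let $C$ have level $t$. Write $m=m_t$, $w=(w_{t,i})_i$ and $\xi=(\xi_{t,j})_j$. For a tuple $x$, let $x|_J$ be the tuple obtained by replacing the entries outside $J$ by $\varnothing$.

*Row $i$ has entries* $x=(x_1,\dots,x_M)$ if each $C_{ij}$ has the filling $\operatorname{Fill}(C_{ij},x_j)$. Let $r_i(x)$ be the message that the $i$th row collector then sends in round 3 of epoch $t$, given the record $R_{t-1}$. For an affine function $u$, define
$$\operatorname{Row}(u)=\Big(\frac{m+u}{2}+\xi_j\Big)_{j\in[M]}\Big|_{J_t},$$
and put $\operatorname{Row}(\varnothing)=(\varnothing,\dots,\varnothing)$.

Let $\Gamma(u_1,\dots,u_M)$ be the pair of messages that the head of $C$ sends to the hub in rounds 4 and 5, after receiving $r_i(\operatorname{Row}(u_i))$ from each row $i$. The only other new message the head receives before round 5 is the hub's message of round 4, which $R_{t-1}$ determines.

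In $\operatorname{Fill}(C,\varnothing)$, row $i$ has entries $\operatorname{Row}(w_i)$ for $i\in I_t$, and $\operatorname{Row}(\varnothing)$ otherwise.

> **Insertion of an affine function $s$.** Let $w'$ be $w$ with entry $i_t$ replaced by $s$. Let $x'$ be the tuple $\big((m+s)/2+\xi_j\big)_j$ with entry $j_t$ replaced by $s$.
>
> (I1) Find a set $J'\ni j_t$ with $r_{i_t}(x'|_{J'})=r_{i_t}(\operatorname{Row}(s))$.
>
> (I2) Find a set $I'\ni i_t$ with $\Gamma(w'|_{I'})=\Gamma(w|_{I_t})$.
>
> If both sets exist, take the first ones in a fixed order. In $\operatorname{Fill}(C,s)$, row $i_t$ then has entries $x'|_{J'}$, each other row $i\in I'$ has entries $\operatorname{Row}(w_i)$, and the remaining rows have entries $\operatorname{Row}(\varnothing)$.
>
> Otherwise $C$ *refuses* $s$, and $\operatorname{Fill}(C,s)=\operatorname{Fill}(C,\varnothing)$.

The hard instance is $\operatorname{Fill}(C_K,h)$, where $C_K$ is the cluster of level $K$. Many masking constraints may be refused at lower levels. This is harmless, because refusals are already built into the functions $r_i$. Only $h$ has to reach a leaf.

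### Technical Analysis

The following three lemmas are proved in Appendix C.

**Lemma V.1 (Indistinguishability).** The record $R_t$ and the maps $s\mapsto\operatorname{Fill}(C,s)$ of level $t$ are determined by $\mathcal D_t$. If every cluster $C$ of level $t$ has a filling $\operatorname{Fill}(C,s_C)$, with arbitrary $s_C$, then the links of the hub carry exactly $R_t$ during epochs $1,\dots,t$. □

Call an affine function $\varphi$ *sound* if $\|\nabla\varphi\|\le5$ and $\varphi(z^\circ)\ge2\gamma$.

**Lemma V.2 (Feasibility).** There is an event $\mathcal E$ of probability at least $9/10$ on which $z^\circ\in\mathbb B$, $\|\mu_{K+1}\|^2\in[1/2,2]$, and every function held in $\operatorname{Fill}(C_K,h)$ is sound. □

**Lemma V.3 (Insertion).** The probability that $\mathcal E$ occurs and no leaf holds $h$ in $\operatorname{Fill}(C_K,h)$ is at most $1/8$. □

Together they give the main result.

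**Theorem V.4 (Lower Bound).** There are absolute constants $\kappa,C>0$ with the following property. Let $\varepsilon\le1/600$, $\Delta\ge16$, $b\ge1$ and $\ell=\ln(bd\ln(1/\varepsilon))$. Suppose that $d\ge C\ell$ and $\ln n\ge C\ell$. Then there is a sequence of undirected graphs on $n$ processors, satisfying Assumption II.1, on which every deterministic algorithm with $b$-bit messages has completion time at least
$$\kappa\,\frac{\Delta}{\ell}\,\min\Big\{d\,\ln\Big(1+\frac{\ell}{d\varepsilon^2}\Big),\ \ln n\Big\}.$$
This holds even if all $f_i$ are affine, some point of $\mathbb B$ satisfies all constraints with slack $\varepsilon$, and only one designated processor has to find a point $z$ with $\max_if_i(z)\le\varepsilon$.

*Proof.* First assume (3), and let $T\le K\lfloor\Delta/2\rfloor$. Let $\hat z$ be the hub's estimate after round $T$ in the instance $\operatorname{Fill}(C_K,h)$. By Lemma V.1, $\hat z$ is determined by $\mathcal D_K$. Given $\mathcal D_K$, the variable $h(\hat z)$ is a nondegenerate centered Gaussian, so $h(\hat z)\le0$ with probability $1/2$.

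Since $1/10+1/8+1/2<1$, there is an outcome in which $\mathcal E$ occurs, some leaf $i$ holds $h$, and $h(\hat z)\le0$. In this outcome all constraint functions are 1-Lipschitz and are below $-\varepsilon$ at $z^\circ\in\mathbb B$. However, $f_i(\hat z)\ge\gamma/5>\varepsilon$. Thus the completion time exceeds $K\lfloor\Delta/2\rfloor$.

It remains to choose the parameters. For a constant $C_1\ge1$, put
$$k=\Big\lfloor\min\Big\{\frac d{C_1\ell},\frac1{(400\varepsilon)^2}\Big\}\Big\rfloor,\qquad x=\frac1{200\varepsilon\sqrt k},\qquad K_0=\lfloor k\log_2x\rfloor,\qquad M=2400K_0^2b,$$
and let $K=\min\{K_0,\lfloor\ln(n/2)/(2\ln M)\rfloor\}$.

We have $x\ge2$ and $k\le K_0\le d\log_2(1/\varepsilon)$. Hence $\ln(160K_0M)\le C_2\ell$ for an absolute constant $C_2$. Take $C_1=3072C_2$, and take $C$ so large that $k\ge2$ and $K\ge1$. Then (3) holds and $2M^{2K}\le n$.

Finally, let $\Lambda=(d/\ell)\ln(1+\ell/(d\varepsilon^2))$. If the second term attains the minimum defining $k$, then $K_0\ge k=\Omega(\varepsilon^{-2})$, while $\Lambda\le\varepsilon^{-2}$. Otherwise $k=\Theta(d/\ell)$ and $\ell/(d\varepsilon^2)=O(x^2)$ with $x\ge 2$. In both cases $K_0=\Omega(\Lambda)$, so $K=\Omega(\min\{\Lambda,(\ln n)/\ell\})$. ∎

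Let $T^*$ be the smallest completion time that a deterministic algorithm with $b$-bit messages can guarantee for all $n$ and all graph sequences satisfying Assumption II.1.

**Corollary V.5 (Time Complexity).** Let $d,\varepsilon,\Delta,b$ be as in Theorem V.4, with $b$ large enough to hold a word of Section IV.

1. If $d\ge\ell/\varepsilon^2$, then $T^*=\Theta(\Delta/\varepsilon^2)$.
2. If $\varepsilon\le1/d$, then $\Omega(\Delta d\ln(1/\varepsilon)/\ell)\le T^*\le O(\Delta d\ln(1/\varepsilon))$. □

**Remark V.6 (Network Size).** The full lower bound uses exponentially many processors. This cannot be avoided on networks of this kind. Each epoch can compute a sum over all processors, and smoothing [4] solves linear feasibility problems with $O(\sqrt{\ln n}/\varepsilon)$ such sums. A bound of order $\varepsilon^{-2}$ therefore requires $\ln n=\Omega(\varepsilon^{-2})$, and Theorem V.4 attains it with $\ln n=O(\ell\varepsilon^{-2})$. □

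## VI. Real-Valued Cuts and Randomization

### Exact Exchange of Constraints

A *selection algorithm* for affine constraints sends lists of at most $Q$ affine functions, with exact real coefficients. Each listed function is the sender's own constraint, one of at most $Q$ fixed initial constraints, or a function received earlier. Constraints consensus [2] is of this type, and so is the algorithm of [1] on linear constraints.

**Corollary VI.1.** Theorem V.4 holds for deterministic selection algorithms, with $\ell=\ln(Qd\ln(1/\varepsilon))$.

*Proof.* The message length is used only when Lemma III.1 is applied to (I1) and (I2). There, each of the $M$ inputs of a row collector or head ranges over two possible lists. Its earlier inputs are at most $2K$ fixed lists from the hub. Each of its messages therefore takes at most $(3MQ)^Q$ values.

The proof thus applies with $b=\lceil Q\log_2(3MQ)\rceil$. The choice $M=(10^4K_0^2Q)^2$ satisfies $M\ge2400K_0^2b$ and $\ln M=O(\ell)$. ∎

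### Application: Parallel First-Order Methods

**Corollary VI.2.** Let $\varepsilon\le1/600$, $\ell=\ln(Qd\ln(1/\varepsilon))$ and $d\ge C\ell$. Consider a deterministic Borel method that minimizes convex 1-Lipschitz functions on $\mathbb B$ to accuracy $\varepsilon$, using $Q$ value and subgradient queries per stage. In the worst case it needs $\Omega\big((d/\ell)\ln(1+\ell/(d\varepsilon^2))\big)$ stages.

*Proof.* Apply the method to $\max_if_i$ on the network of Section V. In the first four rounds of an epoch, processors forward, for each current query point, the known constraint function that is largest there. Ties are broken in a fixed order. In the next four rounds the hub's list is distributed, and every processor computes the next queries. This is a selection algorithm that performs one stage per epoch. ∎

### Randomized Algorithms

The randomized method of [14] needs only $\tilde O(d^{1/3}\varepsilon^{-2/3})$ stages of polynomially many queries. For $\varepsilon=d^{-1/2}$ this is $\tilde O(d^{2/3})$, whereas deterministic methods need $\Omega(d/\log d)$ stages. Determinism is therefore essential in Corollaries VI.1 and VI.2. Randomization does not, however, improve the dimension-free rate.

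**Theorem VI.3 (Randomized Lower Bound).** There are absolute constants $\kappa,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, $\Delta\ge16$ and $d\ge e^{1/\varepsilon^2}\ln(2b)$. There is a graph sequence satisfying Assumption II.1 on which every algorithm with $b$-bit messages and shared randomness needs at least $\kappa\Delta/\varepsilon^2$ rounds to produce an $\varepsilon$-solution with probability $2/3$ on every instance. □

The proof is in Appendix D.

## VII. Discussion and Conclusions

For deterministic algorithms with size-independent guarantees in time-varying networks, the optimal completion time is the flooding time multiplied by the oracle complexity, up to logarithmic factors. Long lists of cuts, second-order information and unlimited local optimization all gain at most these factors over one cut per flood. In this sense, the exchange of cutting planes proposed in [1] is an optimal design principle.

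Three questions remain open. At high accuracy, a factor $\ell$ separates the two bounds. The randomized complexity in moderate dimension is not determined here. Finally, our network changes between epochs, and the proof does not cover static graphs.

## Appendix

### A. Proof of Lemma III.1

For a value $y$ of $F$, let $q(y)$ be the fraction of subsets on which $F$ equals $y$. Let $A(y)$ be the set of indices that belong to none of these subsets. Then $q(y)\le2^{-|A(y)|}$.

If $J\subseteq[M]$ and $j\in[M]$ are independent and uniform, then
$$\Pr\big[j\in A(F(J))\big]=\frac1M\sum_yq(y)|A(y)|\le\frac1M\sum_yq(y)\log_2\frac1{q(y)}\le\frac\beta M .$$
A random marked subset is obtained by conditioning on $j\notin J$, an event of probability $1/2$. This at most doubles the bound. ∎

### B. Proofs for Section IV

*1) Proof of Lemma IV.1.* Stored words never decrease. They also never exceed $W^*$. Indeed, suppose (S2) changes position $j$ of a word $W\le W^*$. If the first $j-1$ symbols of $W$ differ from those of $W^*$, the word stays below $W^*$. Otherwise the new symbol is at most $W_j^*$, and only $\bot$ follows it.

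Suppose that all words agree with $W^*$ in the first $j-1$ positions. They then do so forever. After one more round, a processor attaining the maximum that defines $W_j^*$ also agrees in position $j$. After $\Delta$ further rounds, all processors do. Induction on $j$ proves the lemma. ∎

*2) Proof of Theorem IV.2.* Write $z_j=z_j(W^*)$. If $W_j^*=\bot$, then $f_i(z_j)\le\varepsilon$ for all $i$. It suffices to show that one such point has $c^Tz_j\ge v^*-\varepsilon$. Suppose that none does.

Let $z^*$ be optimal and put $Y=(1-\frac\varepsilon4)z^*+\frac\varepsilon4\mathbb B$. This ball lies in $\mathbb B$, contains $z^*$, and lies within distance $\varepsilon/2$ of $z^*$. We claim that
$$g_j^T(y-z_j)<-\varepsilon/4\qquad\text{for all }y\in Y,\ j\le N. \tag{4}$$
If $W_j^*=\bot$, this follows from $c^Ty\ge v^*-\varepsilon/2$ and $c^Tz_j<v^*-\varepsilon$. Otherwise $g_j$ is within $\varepsilon/8$ of a subgradient $g$ of some $f_i$ with $f_i(z_j)>\varepsilon$. Then $g^T(y-z_j)\le f_i(y)-f_i(z_j)<-\varepsilon/2$, and (4) follows because $\|y-z_j\|\le2$.

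Under the subgradient rule, (4) and $\|g_j\|\le1$ give $\|z_{j+1}-z^*\|^2<\|z_j-z^*\|^2-\varepsilon^2/16$. This cannot hold for $\lceil16/\varepsilon^2\rceil$ steps.

Under the centroid rule we use Grünbaum's theorem [19]: a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. By (4), all $g_j$ are nonzero and $Y$ survives every cut. Hence $(\varepsilon/4)^d\le(1-1/e)^N$, which is false for $N\ge3d\ln(4/\varepsilon)$. ∎

### C. Proofs for Section V

*1) Proof of Lemma V.1.* We use induction on $t$; the case $t=0$ is trivial. A filling $\operatorname{Fill}(C,s)$ of level $t$ consists of such fillings of level $t-1$. Hence the links of the hub carry $R_{t-1}$ during the first $t-1$ epochs.

During these epochs, a cluster of level $t-1$ communicates with the outside only through the hub. Its state is therefore determined by its filling and $R_{t-1}$. The states of all remaining processors are determined by $R_{t-1}$ alone. It follows that the functions $r_i$ describe the actual messages and depend only on $\mathcal D_{t-1}$. The construction at level $t$ then depends only on $\mathcal D_t$.

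By (I1) and (I2), the head of $C$ sends $\Gamma(w|_{I_t})$ in rounds 4 and 5, whatever $s_C$ is. These pairs and $R_{t-1}$ determine all other messages on the links of the hub in epoch $t$. ∎

*2) Proof of Lemma V.2.* Let $\mathcal E$ be the event that the following conditions hold.

- The gradients of $h$ and of all $m_t$, $w_{t,i}$ and $\sqrt2\,\xi_{t,j}$ have squared norm in $[1/2,2]$, and $z^\circ\in\mathbb B$.
- For all $t,i,j$, the numbers $w_{t,i}(z^\circ)$, $\xi_{t,j}(z^\circ)$ and $m_t(z^\circ)-\lambda_t\|\mu_t\|^2$ have absolute value at most $\lambda_t/16$.
- The number $h(z^\circ)-\lambda_{K+1}\|\mu_{K+1}\|^2$ has absolute value at most $\lambda_{K+1}/16$.

The point $z^\circ$ is a centered Gaussian with covariance at most $\mathrm{Id}/(4d)$. By the Chernoff bound for $\chi^2_d$, each norm condition fails with probability at most $2e^{-d/11}$.

For the other conditions, write
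$$w_{t,i}(z^\circ)=w_{t,i}(p_{t-1})+\nabla w_{t,i}^T(z^\circ-p_{t-1}),$$
$$m_t(z^\circ)-\lambda_t\|\mu_t\|^2=m_t(p_{t-1})+\mu_t^T(z^\circ-p_t).$$
Condition on the gradient involved, assumed to have squared norm at most 2. Each expression is then a centered Gaussian of variance at most $\tau_t^2+2\rho_{t-1}^2/d=6k\lambda_t^2/d$. The same bound holds for $\xi_{t,j}$, and for $h$ with $t=K+1$. Each such condition therefore fails with probability at most $2e^{-d/(3072k)}$.

At most $4KM$ objects are involved, so (3) gives
$$\Pr[\mathcal E^c]\le16KM\,e^{-d/(3072k)}\le1/10.$$

On $\mathcal E$, the function $h$ is sound and $m_t(z^\circ)\ge7\lambda_t/16$. Let $u$ be a sound function or one of the $w_{t,i}$. Then $\varphi=(m_t+u)/2+\xi_{t,j}$ satisfies
$$\varphi(z^\circ)\ge\Big(\frac7{32}-\frac1{32}-\frac1{16}\Big)\lambda_t=\frac{\lambda_t}8\ge2\gamma,\qquad\|\nabla\varphi\|\le\frac{\sqrt2+5}2+1\le5 .$$
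So $\varphi$ is sound. By induction on the level, $\operatorname{Fill}(C,s)$ contains only sound functions whenever $s$ is sound or $s=\varnothing$. ∎

*3) Proof of Lemma V.3.* We first treat a function of law $\nu_t$ and then compare it with $h$.

*Step 1.* Fix a cluster $C$ of level $t$ and condition on $\mathcal D_{t-1}$. Let $s$ have law $\nu_t$ and be independent of the data of level $t$. We show that
$$\Pr[C\text{ refuses }s]\le6b/M. \tag{5}$$

For (I1), let $e=(m+s)/2$, and let $\xi'$ be $\xi$ with entry $j_t$ replaced by $(s-m)/2$. By (2), $x'=(e+\xi'_j)_j$. Given $(J_t,j_t)$, the function $e$ and the entries of $\xi'$ are independent, and their laws do not depend on $(J_t,j_t)$. Thus $(J_t,j_t)$ is independent of $(x',i_t)$.

The functions $r_i$ are fixed by $\mathcal D_{t-1}$. Since $j_t\notin J_t$, we have $\operatorname{Row}(s)=x'|_{J_t}$. Lemma III.1, applied to $J\mapsto r_{i_t}(x'|_J)$, shows that (I1) fails with probability at most $2b/M$.

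For (I2), condition also on $m$, $\xi$ and $J_t$, which fixes $\Gamma$. Given $(I_t,i_t)$, the entries of $w'$ are independent with law $\nu_t$. Thus $w'$ is independent of $(I_t,i_t)$. Moreover $w|_{I_t}=w'|_{I_t}$. Lemma III.1, applied to $I\mapsto\Gamma(w'|_I)$ with $\beta=2b$, shows that (I2) fails with probability at most $4b/M$. This proves (5).

*Step 2.* Describe an affine function by its gradient and its value at $p_{t-1}$. Given $\mathcal D_t$, the gradient $a=\mu_{K+1}$ of $h$ has the same law as the gradient of $s$. The value of $h$ is
$$h(p_{t-1})=-a^T(p_K-p_{t-1})+\rho_K\zeta/\sqrt d.$$
Assume $\|a\|^2\in[1/2,2]$, and put $\theta=\sqrt{\ln(100K^2)}$.

Given $a$ and $\mathcal D_{t-1}$, this value is a centered Gaussian of variance at most $2\rho_{t-1}^2/d=\tau_t^2/2$. It therefore lies outside $[-\theta\tau_t,\theta\tau_t]$ with probability at most $2e^{-\theta^2}=1/(50K^2)$.

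Given $a$ and $\mathcal D_t$, it is a Gaussian of variance
$$\frac{\|a\|^2(\rho_t^2-\rho_K^2)+\rho_K^2}{d}\ge\frac{\rho_t^2}{2d}\ge\frac{\tau_t^2}{16},$$
so its density is at most $4/(\sqrt{2\pi}\,\tau_t)$. On $[-\theta\tau_t,\theta\tau_t]$, the density of $s(p_{t-1})$ is at least $1/(10K\sqrt{2\pi}\,\tau_t)$. The ratio of the two densities on this interval is at most $40K$.

The set of functions that $C$ refuses is determined by $\mathcal D_t$. Hence (5) gives
$$\Pr\big[\|a\|^2\in[\tfrac12,2]\text{ and }C\text{ refuses }h\big]\le\frac{240Kb}M+\frac1{50K^2}. \tag{6}$$

*Step 3.* Starting from $C_K$, let $C_{t-1}$ be the subcluster of $C_t$ in position $(i_t,j_t)$. If none of $C_K,\dots,C_1$ refuses $h$, then each $C_t$ receives the filling $\operatorname{Fill}(C_t,h)$, and the leaf $C_0$ holds $h$.

The cluster $C_t$ is determined by the marks of levels above $t$, which are independent of $(\mathcal D_t,h)$. So (6) applies to $C_t$. Summing over $t$ and using (3) bounds the probability in the lemma by $1/10+1/50<1/8$. ∎

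### D. Proof of Theorem VI.3

*Network and instance.* Let $K+1=\lfloor(400\varepsilon)^{-2}\rfloor$. Use the network of Section V with width $M_t$ at level $t$, where
$$n_K=1,\qquad M_t=400\,bK^2n_t^2,\qquad n_{t-1}=M_t^2n_t .$$
Here $n_t$ is the number of clusters of level $t$, and $\ln n_0\le5^K\ln(400bK^2)$.

All functions are now linear and are identified with their gradients. Let $\nu=\mathcal N(0,\mathrm{Id}/d)$, and draw $h,m_1,\dots,m_K$ independently from $\nu$. Give the top cluster the *label* $h$.

A cluster of level $t$ with label $s$ picks a uniform position $(i,j)$ and sets $w_i=s$ and $\xi_{ij}=(s-m_t)/2$. It draws all other $w_{i'}$ and $\sqrt2\,\xi_{i'j'}$ afresh from $\nu$. Its subcluster in position $(i',j')$ receives the label $(m_t+w_{i'})/2+\xi_{i'j'}$.

Leaves hold their labels, so some leaf holds $h$. By downward induction, every label of level $t$ has law $\nu$ and is independent of $m_1,\dots,m_t$.

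Put $\lambda=1/(2\sqrt{K+1})$, $z^\circ=\lambda(h+\sum_tm_t)$ and $\gamma=\lambda/16$. The proof of Lemma V.2 applies with $\lambda_t=\lambda$, $k=K+1$ and at most $5n_0$ objects. The instance is therefore valid except with probability $20n_0e^{-d/(3072(K+1))}$. By the assumption on $d$, this is at most $1/10$ when $\varepsilon_0$ is small.

*The hub learns almost nothing about $h$.* Fix the coins of the algorithm. Let $R_t$ now denote the actual messages on the links of the hub through epoch $t$. Let $Y_t$ consist of $m_{t+1},\dots,m_K$ and all labels of level at least $t$.

We claim that the law of $(R_t,m_{\le t},Y_t)$ is within total variation distance $t/(10K)$ of a law under which $Y_t$ has its true distribution and is independent of $(R_t,m_{\le t})$. This is trivial for $t=0$. Assume it for $t-1$.

Given $Y_{t-1}$ and $m_{<t}$, the fillings of level $t-1$ are independent. Prescribing $R_{t-1}$ imposes a separate condition on each filling, because these clusters have interacted only through the hub. They therefore remain independent given $R_{t-1}$, and the law of each depends only on its own label, $m_{<t}$ and $R_{t-1}$. Define these conditional laws arbitrarily where the condition has probability zero.

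Now replace the law of $(R_{t-1},m_{<t},Y_{t-1})$ by the product law from the induction hypothesis, and fix $(R_{t-1},m_{<t})$. Each row message of epoch $t$ becomes a randomized function of the labels in that row.

We use the following standard fact. If $X_1,\dots,X_M$ are independent and $Z$ takes at most $2^{2b}$ values, then the mutual informations $I(X_j;Z)$ sum to at most $2b$ bits. By Pinsker's inequality, the law of $(X_j,Z)$ is then within $\sqrt{b/M}$ of the product of its marginals, on average over $j$.

Consider a cluster of level $t$ with label $s$ and chosen position $(i,j)$. We make two changes.

1. Condition on $i$ and $(s+m_t)/2$. By (2), the vectors $\xi_{i1},\dots,\xi_{iM_t}$ are independent and identically distributed. Replace $\xi_{ij}$ in the row by a fresh vector. By the fact above, the joint law of $s$, $m_t$ and the row message changes by at most $\sqrt{b/M_t}$. The same holds with the head's messages in place of the row message, since the other rows depend only on $m_t$ and fresh randomness.
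2. Condition on $m_t$, and replace $w_i=s$ by a fresh vector. By the same fact, the joint law of $s$, $m_t$ and the head's messages changes by at most $\sqrt{b/M_t}$.

After both changes, the head's messages are independent of $s$ given $m_t$. Given $(Y_t,m_t)$, different clusters produce their messages independently, with laws that depend only on their labels and $m_t$. Making both changes in all clusters therefore costs at most
$$2n_t\sqrt{b/M_t}=\frac1{10K}.$$
The heads' messages and $R_{t-1}$ determine $R_t$, and $m_t$ is independent of $Y_t$. This proves the claim.

*Conclusion.* Let $\hat z$ be the hub's estimate after a round $T\le K\lfloor\Delta/2\rfloor$. The claim for $t=K$ gives
$$\Pr\big[\hat z\in\mathbb B\text{ and }h(\hat z)>\gamma/2\big]\le\frac1{10}+e^{-d\gamma^2/8}\le\frac15 ,$$
and this remains true after averaging over the coins. If $h(\hat z)\le\gamma/2$, the leaf holding $h$ has $f_i(\hat z)\ge\gamma/10>\varepsilon$.

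An algorithm that succeeds with probability $2/3$ on every valid instance would succeed here with probability at least $\frac23\cdot\frac9{10}>\frac15$. Hence it needs more than $K\lfloor\Delta/2\rfloor=\Omega(\Delta/\varepsilon^2)$ rounds. ∎
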